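\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xb}{\bar x}
\newcommand{\xs}{x^\star}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\avg}{\frac1m\sum_{i=1}^m}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dist}{dist}

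\title{Sharp Global Guarantees for Noisy Phase Retrieval\\ with Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector of $\R^n$ from $m$ noisy Gaussian intensities by mirror descent with the quartic entropy. The noise is the sum of a centered part of variance $\sigma^2$, which may be large and heavy-tailed, and an adversarial part $e$ with $\nm e\le c\sqrt m$. We clip the intensities at a level proportional to $m/n$ and use any constant step-size below $1/3$. If $m\gtrsim(1+\sigma^2)n$, then with high probability the iterates converge from almost every initial point to a global minimizer. Its error is at most about $(\sigma\sqrt n+\nm e)/(2\sqrt m)$, and the factor $1/2$ is optimal. From a random point of the unit sphere, linear convergence begins after order $\log n$ iterations, and we determine the leading constant by matching upper and lower bounds. These results improve the sample size, the noise model, the error and the running time in the main theorem of Godeme, Fadili, Amra and Zerrad. We also show that a modification such as clipping is necessary: without it, their constant step-size gives divergence on an open set unless $m\gtrsim n^2$.
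\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}
In noisy phase retrieval one estimates $\xb\in\R^n$, up to sign, from
\begin{equation}\label{eq:model}
y_i=(a_i^\top\xb)^2+\epsilon_i,\qquad i=1,\dots,m .
\end{equation}
The usual least-squares objective is
\begin{equation}\label{eq:f}
f(x)=\frac1{4m}\sum_{i=1}^m\big((a_i^\top x)^2-y_i\big)^2 .
\end{equation}
It is smooth relative to the entropy $\frac14\nm x^4+\frac12\nm x^2$, so it can be minimized by mirror descent with an explicit step \cite{BBT,BSTV}.

Godeme, Fadili, Amra and Zerrad \cite{GFAZ}, building on \cite{G23}, analyzed this method for Gaussian $a_i$. They assume that $\nm\epsilon_\infty$ is a small multiple of $\nm\xb^2$ and that $\epsilon$ has a nonnegative average. For $\nm\xb=1$, their main theorem asserts the following. If $m\gtrsim n\log^3n$, then mirror descent with a constant step-size slightly below $1/3$ converges, from almost every initial point, to a minimizer of $f$ within $O(\nm\epsilon/\sqrt m)$ of $\pm\xb$. A dimension-free linear rate holds after an unspecified number $K$ of iterations. With a spectral start, $m\gtrsim n\log n$ is enough.

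This raises four questions. How large is $K$? Can $m$ be proportional to $n$? Must the signal-to-noise ratio be high? What is the best constant in the error bound? We answer them together, for a single iteration that has the same entropy, step-size and cost per step.

\subsection{Prior work}
\paragraph{Landscapes.}
Without noise, $f$ has no spurious local minimizer when $m\gtrsim n\log^3n$ \cite{SQW}, and in fact when $m\gtrsim n\log n$ \cite{CHLW,McRae}. Local convexity fails for $m=o(n\log n)$ \cite{LWW}. A benign landscape with $m\gtrsim n$ can be obtained by changing the loss \cite{LCW,CHLW2} or by overparametrization \cite{McRae}. Such results do not bound the time that an unperturbed method spends near saddle points.

\paragraph{Random initialization.}
Chen, Chi, Fan and Ma \cite{CCFM} proved that gradient descent reaches the signal's neighborhood in $O(\log n)$ steps when $m\gtrsim n\log^{13}m$. See \cite{LPXH} for the amplitude loss, with fewer logarithmic factors. Two recent papers treat $m\asymp n$, both without noise. Chen, Shen and Xu \cite{CSX} show that approximate message passing reaches any fixed accuracy in $O(\log n)$ steps, with sharp thresholds for $m/n$. The work closest to ours is that of Kova\v cevi\'c, Ji, Wu, Soltanolkotabi and Mondelli \cite{KJWSM}. They truncate the intensities and prove recovery by gradient descent in logarithmic time from a \emph{small} random initial point, where the early iterations approximate the power method. They also describe the obstacle to bounding the time from a start of unit size: uniform concentration errors are $\sqrt n$ times larger than the initial correlation with $\xb$.

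\paragraph{Noise.}
Truncated Wirtinger flow \cite{CC} has error $O(\nm\epsilon/(\sqrt m\nm\xb))$ with $m\gtrsim n$, given a spectral start and $\nm\epsilon_\infty\lesssim\nm\xb^2$. For centered noise, the minimax order $\sigma\sqrt{n/m}/\nm\xb$ is studied in \cite{LM,HLN}, and \cite{HLN} attains it under heavy tails by empirical risk minimization. The algorithms of \cite{DB,LRZ} use order $n\log n$ measurements and tolerate corruptions that we do not consider.

\subsection{Contributions and relation to prior work}
We clip the predicted and the measured intensities in the gradient of $f$ at a level $\tau\asymp\nm\xb^2m/n$. Write $\epsilon=\xi+e$, where $\xi$ is centered with variance at most $\sigma^2$ and $e$ is adversarial. For $\nm\xb=1$ and the entropy above, Theorem~\ref{thm:main} gives the following. The tolerance $\varrho>0$ is arbitrary and enters the constants.
\begin{itemize}
\item \emph{Sample size and noise.} Convergence from almost every point holds when $m\gtrsim(1+\sigma^2)n$ and $\nm e\le c\sqrt m$. There is no upper bound on $\sigma$ or $\nm\epsilon_\infty$, and no sign condition.
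\item \emph{Error.} The limit has error at most $(1+\varrho)(Z+\nm e)/(2\sqrt m)$, where $\EE Z^2\le\sigma^2n$. No estimator improves the factor $1/2$ in front of $\nm e$. The other term matches the Cram\'er--Rao bound for large $n$.
\item \emph{Time.} From a uniform point of the unit sphere, with step-size $\gamma$,
\[
K=\big(1+O(\varrho)\big)\frac{\log n}{2\log(1+3\gamma/2)}+O_{\PP}(1/\gamma).
\]
This is both an upper and a lower bound.
\item \emph{Least squares.} For $m\gtrsim n\log n$ and bounded noise that is not chosen adversarially, the limit is the global minimizer of the original objective $f$, as in \cite{GFAZ}.
\end{itemize}
To our knowledge, no earlier result gives logarithmic running time from a random start of unit size with $O(n)$ noisy measurements.

Proposition~\ref{prop:unclipped} explains why we modify the iteration. Without clipping, convergence from almost every point requires $\gamma\lesssim m/n^2$. Hence the global claim of \cite{GFAZ}, with its stated constant step-size, fails for $n\log^3n\ll m\ll n^2$. The gap is the uniform Hessian bound in \cite[Appendix~B]{GFAZ}: at $x=a_1/\nm{a_1}$ one summand of the Hessian has size $n^2/m$. This obstruction to concentration is well known \cite[Section~1.1]{McRae}, and we show that it produces actual divergence.

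Our main tool is a comparison of two trajectories. We show that they cannot both remain nearly orthogonal to $\xb$ for long if their difference points roughly along $\xb$. The errors in this comparison are proportional to the distance between the trajectories, which removes the obstacle mentioned above. Invariant cones are classical in hyperbolic dynamics \cite{KH}, and a two-point estimate near one saddle is central to \cite{Jin}. Here a scale-invariant version holds on a whole conical neighborhood of $\xb^\perp$. Truncation in phase retrieval goes back to \cite{CC}, and the choice of its level from the sample size follows robust statistics \cite{FWZ}.

We treat only real Gaussian measurements. The constants in our conditions on $m$ and $\nm e$ are not optimized. In particular, they do not compete with the thresholds of \cite{CSX} or the explicit noise constant of \cite{GFAZ}.

\subsection{Outline of the paper}
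Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:det} presents the algorithm and a deterministic theorem. Section~\ref{sec:gauss} contains the main result. Appendices~\ref{app:det} and~\ref{app:gauss} supply the proofs, and Appendix~\ref{app:unclipped} treats the iteration without clipping.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $n\ge2$ and $A$ is the matrix with rows $a_i^\top$. We write $\nm\cdot$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, and $\preceq$ for the semidefinite order. We set
\[
\Sigma(x)=\nm x^2I+2xx^\top,\qquad \Sigma=\Sigma(\xb).
\]
For a standard Gaussian vector $a$, we have $\EE[(a^\top x)^2aa^\top]=\Sigma(x)$. The value of $C$ may change from line to line.

\subsection{Bregman toolbox}
For $\beta>0$ we use the entropy
\[
\psi(x)=\tfrac14\nm x^4+\tfrac\beta2\nm x^2,\qquad
\nabla\psi(x)=(\nm x^2+\beta)x,\qquad
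\nabla^2\psi(x)=\Sigma(x)+\beta I .
\]
The choice in \cite{BSTV,GFAZ} is $\beta=1$. Let $D_\psi(x',x)=\psi(x')-\psi(x)-\ip{\nabla\psi(x),x'-x}$. Mirror descent on a $C^1$ function $F$ is the iteration $x_{k+1}=\Psi(x_k)$, where
\begin{equation}\label{eq:md}
\nabla\psi(\Psi(x))=\nabla\psi(x)-\gamma\nabla F(x).
\end{equation}
We record three standard facts.

\begin{lemma}\label{lem:breg}
\begin{enumerate}
\item For all $x,x'$,
\[
\nm{x-x'}\le\frac{\nm{\nabla\psi(x)-\nabla\psi(x')}}{\beta+\min(\nm x^2,\nm{x'}^2)} .
\]
\item If $L\psi-F$ is convex and $\gamma L<1$, then $F(\Psi(x))\le F(x)-\frac\beta{2\gamma}\nm{\Psi(x)-x}^2$.
\item Under the same conditions, preimages under $\Psi$ of Lebesgue null sets are null.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from
\[
\ip{\nabla\psi(x)-\nabla\psi(x'),x-x'}
=\Big(\beta+\frac{\nm x^2+\nm{x'}^2}2\Big)\nm{x-x'}^2+\frac12\big(\nm x^2-\nm{x'}^2\big)^2 .
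\]
For (ii), let $x^+=\Psi(x)$. Convexity gives $F(x^+)\le F(x)+\ip{\nabla F(x),x^+-x}+LD_\psi(x^+,x)$. By \eqref{eq:md}, the inner product equals $-\gamma^{-1}(D_\psi(x^+,x)+D_\psi(x,x^+))$. Now use the $\beta$-strong convexity of $\psi$.

For (iii), $\psi-\gamma F$ is strongly convex, so its gradient is a bijection with Lipschitz inverse. Thus $\Psi^{-1}$ is locally Lipschitz.
\end{proof}

\section{Deterministic Stable Recovery}\label{sec:det}

\subsection{Mirror descent with clipping}
For $\tau>0$, let $T(t)=\max(-\tau,\min(t,\tau))$ and $\phi(u)=\int_0^u t\,T(t^2)\,dt$. Define
\begin{equation}\label{eq:ftau}
f_\tau(x)=\avg\phi(a_i^\top x)-\frac12x^\top Yx,\qquad Y=\avg T(y_i)a_ia_i^\top .
\end{equation}
For $\tau=\infty$ this is $f-\nm y^2/(4m)$. Our algorithm is \eqref{eq:md} with $F=f_\tau$.

\begin{algo}[Mirror descent with clipped intensities]\label{alg}
Given $\beta,\tau,\gamma>0$ and $x_0\in\R^n$, compute for $k=0,1,\dots$
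\[
z_{k+1}=(\nm{x_k}^2+\beta)x_k-\frac\gamma m\sum_{i=1}^m\Big(T\big((a_i^\top x_k)^2\big)-T(y_i)\Big)(a_i^\top x_k)\,a_i ,
\]
and set $x_{k+1}=tz_{k+1}$, where $t>0$ solves $\nm{z_{k+1}}^2t^3+\beta t=1$.
\end{algo}

A step costs one product with $A$ and one with $A^\top$. If $\xb,x_0$ are multiplied by $t$ and $y,\beta,\tau$ by $t^2$, then all iterates are multiplied by $t$. We may therefore normalize $\nm\xb=1$ in the analysis.

Given $\varrho\in(0,1)$, the local rate and the escape rate will be
\begin{equation}\label{eq:rates}
\nu=(1-\varrho)\frac{2\gamma\nm\xb^2}{\nm\xb^2+\beta},\qquad
\Gamma=\log\Big(1+\frac{6\gamma\nm\xb^2}{\nm\xb^2+3\beta}\Big).
\end{equation}

\begin{definition}[Entrance time]
Suppose $\Argmin F=\{\pm\xs\}$. Let $K(x_0)$ be the least integer $K\ge0$ such that, for one choice of sign, the iterates of \eqref{eq:md} satisfy
\begin{equation}\label{eq:K}
\nm{x_k\mp\xs}\le\tfrac14(1-\nu)^{k-K}\nm\xb\qquad\text{for all }k\ge K .
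\end{equation}
If there is no such integer, set $K(x_0)=\infty$.
\end{definition}

\subsection{Deterministic recovery guarantees}
In this subsection $\nm\xb=1$ and $\beta\in[\frac12,2]$. Up to a constant, the expectation of the noiseless objective is
\[
\bar f(x)=\tfrac34\nm x^4-\tfrac12x^\top\Sigma x .
\]

\begin{definition}[Admissible objective]
An even $C^1$ function $F$ is \emph{$(\delta,R)$-admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $\nabla F-\nabla\bar f$ is $\delta$-Lipschitz on $B(0,R)$;
\item $(3+\delta)\psi-F$ is convex on $\R^n$;
\item $\ip{\nabla F(x),x}\ge\nm x^2$ whenever $\nm x\ge2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:det}
Fix $\varrho,\kappa\in(0,1)$ and $R\ge2$. There are $\delta,C>0$, depending only on these parameters, such that the following holds for every $(\delta,R)$-admissible $F$ and every $0<\gamma\le(1-\kappa)/3$.
\begin{enumerate}
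\item $\Argmin F=\{\pm\xs\}$, where $\nm{\xs-\xb}\le\frac12(1+\frac\varrho2)\nm{\Sigma^{-1}\nabla F(\xb)}$.
\item $K(x_0)<\infty$ for Lebesgue almost every $x_0\in\R^n$.
\item If $x_0$ is uniform on the sphere of radius $r_0\in(0,R]$, then for every integer $k\ge0$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\PP_{x_0}(K>k)&\le(2R/r_0)^C\sqrt n\,\exp\big(-(1-\varrho)\Gamma k\big),\\
\PP_{x_0}(K\le k)&\le(2R/r_0)^C\,n^{-1}\exp\big(2(1+\varrho)\Gamma k\big).
\end{aligned}
\end{equation}
\item If $\frac12\le\nm{x_0}\le R$ and $|\ip{x_0,\xb}|\ge\frac12\nm{x_0}$, then $K(x_0)\le C/\gamma$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:det}.

\begin{remark}
The tolerance $\delta$ does not depend on $n$, although a random point has correlation only about $n^{-1/2}$ with $\xb$. This is what permits $m\asymp n$. We use neither second derivatives of $F$ nor a stable manifold theorem, so the corners of $T$ cause no difficulty.
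\end{remark}

\section{Stable Recovery from Gaussian Measurements}\label{sec:gauss}

\begin{assumption}\label{ass}
In \eqref{eq:model}, $\epsilon=\xi+e$. The pairs $(a_i,\xi_i)$ are independent, and
\[
a_i\sim N(0,I),\qquad \EE[\xi_i\mid a_i]=0,\qquad \EE[\xi_i^2\mid a_i]\le\sigma^2 .
\]
The vector $e$ may depend on $A$, $\xi$ and $\xb$ in any way.
\end{assumption}

The setting of \cite{GFAZ} corresponds to $\xi=0$ and a fixed $e$ with small $\nm e_\infty$.

\begin{theorem}\label{thm:main}
Fix $\varrho,\kappa\in(0,1)$ and $R\ge2$. There are $c_0,c_1,C>0$, depending only on these parameters, with the following property. Let $\xb\ne0$, let Assumption~\ref{ass} hold, and suppose
\[
m\ge C\Big(1+\frac{\sigma^2}{\nm\xb^4}\Big)n,\qquad
\tfrac12\nm\xb^2\le\beta\le2\nm\xb^2,\qquad \tau=c_0\beta\,\frac mn .
\]
There are an event $\cE$ with $\PP(\cE)\ge1-4\exp(-n)$ and a random variable $Z\ge0$ with $\EE Z^2\le\sigma^2n$, both determined by $(A,\xi)$, such that on $\cE$ the following statements about Algorithm~\ref{alg} hold simultaneously for all
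\[
\nm e\le c_1\sqrt m\,\nm\xb^2\qquad\text{and}\qquad 0<\gamma\le\frac{1-\kappa}3 .
\]
\begin{enumerate}
\item $\Argmin f_\tau=\{\pm\xs\}$, where
\begin{equation}\label{eq:error}
\nm{\xs-\xb}\le\frac{1+\varrho}2\cdot\frac{Z+\nm e}{\sqrt m\,\nm\xb}.
\end{equation}
\item For almost every $x_0\in\R^n$, the iterates converge to $\xs$ or $-\xs$, and \eqref{eq:K} holds with a finite $K$.
\item If $x_0$ is drawn, independently of the data, uniformly from the sphere of radius $r_0\nm\xb$ with $0<r_0\le R$, then $K$ satisfies both bounds in \eqref{eq:tails}.
\item If $x_0$ is a leading eigenvector of $Y$ of norm $\sqrt\beta$, then $K\le C/\gamma$.
\end{enumerate}
If $\xi=0$, the event $\cE$ can be chosen to be the same for all $\xb$ and $\beta$. Finally:
\begin{enumerate}[resume]
\item Suppose also that $e$ is deterministic and $m\ge Cn\log n$. There is an event $\cE'$ with $\PP(\cE')\ge1-5/m^2$ such that $\Argmin f=\{\pm\xs\}$ on $\cE\cap\cE'\cap\{\nm\epsilon_\infty\le\tau/2\}$.
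\end{enumerate}
\end{theorem}

Solving \eqref{eq:tails} for $k$ gives the following statement for the entropy of \cite{GFAZ}.

\begin{corollary}
In Theorem~\ref{thm:main}, let $\nm\xb=\beta=1$, and draw $x_0$ uniformly from the unit sphere, independently of the data. For $p\in(0,\frac12)$, with probability at least $1-4\exp(-n)-2p$,
\[
\frac{\log n}{2(1+\varrho)\log(1+\frac32\gamma)}-\frac C\gamma\log\frac1p
\ \le\ K\ \le\
\frac{\log n}{2(1-\varrho)\log(1+\frac32\gamma)}+\frac C\gamma\log\frac1p ,
\]
and for all $k\ge K$,
\[
\dist(x_k,\{\pm\xb\})\le\frac14\big(1-(1-\varrho)\gamma\big)^{k-K}+\frac{1+\varrho}2\cdot\frac{Z+\nm e}{\sqrt m}.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item For $\gamma$ near $1/3$ and small $\varrho$, the leading term of $K$ is about $1.23\log n$. The bound on the distance then contracts by about $2/3$ per step. In \cite{GFAZ}, that factor applies to the squared distance.

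\item The factor $1/2$ in \eqref{eq:error} is optimal. Take orthonormal $u,v$, a small $t>0$, and the unit signals $x_\pm=\sqrt{1-t^2}\,u\pm tv$. The average of their intensity vectors is an observation of either signal with
\[
\frac{\nm e}{\sqrt m}\le2t\Big(\avg(a_i^\top u)^2(a_i^\top v)^2\Big)^{1/2}=2t\,(1+o_{\PP}(1)).
\]
Their distance modulo sign is $2t$, so every estimator errs by at least $t$ on one of them. For Gaussian $\xi$ and $\nm\xb=1$, the Fisher information is $4m\Sigma/\sigma^2$. Its inverse has trace $\sigma^2(n-\frac23)/(4m)$, to be compared with $\EE Z^2/(4m)\le\sigma^2n/(4m)$.

\item The algorithm does not need $\sigma$, and $\beta$ can be read from the data. By Chebyshev's inequality, $m^{-1}\sum_iy_i$ is within a factor $\sqrt2$ of $\nm\xb^2$ except with probability $C(1+\sigma^2/\nm\xb^4)/m$. The nearest power of two, on a logarithmic scale, is then a valid $\beta$. At most three powers of two are valid, so a union bound covers this choice.
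\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\nm\xb=1$ and take $\delta\le1$ from Theorem~\ref{thm:det}. Choose $\zeta>0$ small enough in terms of $(\varrho,\kappa,R)$, in particular so that $(3R^2+7)\zeta\le\delta$ and $27\zeta\le\varrho$. Put $c_0=\zeta/1600$ and $c_1=\zeta/400$. Let $\cE$ be the event of Lemma~\ref{lem:Y}. When $\xi=0$, it is the event of Lemma~\ref{lem:design}, which involves only $A$.

On $\cE$, the function $f_\tau$ is $(\delta,R)$-admissible by Lemma~\ref{lem:adm}. Thus Theorem~\ref{thm:det} gives (ii) and (iii). Together with Lemma~\ref{lem:grad} it gives (i), because $(1+\varrho/2)(1+9\zeta)\le1+\varrho$.

Since $\nm{Y-\Sigma}\le4\zeta$, a unit leading eigenvector $v$ of $Y$ satisfies $v^\top\Sigma v\ge3-8\zeta$. Hence $\ip{v,\xb}^2\ge1-4\zeta$, and (iv) follows from Theorem~\ref{thm:det}(iv). Claim (v) is proved in Section~\ref{sec:loo}.
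\end{proof}

The next result identifies the order of the largest step-size that is globally valid without clipping. Its proof is in Appendix~\ref{app:unclipped}.

\begin{proposition}\label{prop:unclipped}
Consider \eqref{eq:md} with $F=f$, Gaussian $a_i$, and $\nm\xb=\beta=1$. There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item If $\epsilon=0$ and $10^6m/n^2\le\gamma\le1$, then with probability at least $1-C\exp(-cn)$ there is a nonempty open set of initial points in $B(0,2)$ from which $\nm{x_k}\to\infty$.
\item In the setting and on the event of Theorem~\ref{thm:main}(v), if $0<\gamma\le c\min(1,m/n^2)$, then the iterates converge to $\xs$ or $-\xs$ from almost every initial point.
\end{enumerate}
\end{proposition}

The open set in (i) lies in a narrow cone around a sensing vector. A random start is very unlikely to fall in it, which is consistent with the experiments in \cite{GFAZ}.

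\appendix

\section{Proofs for the Deterministic Case}\label{app:det}

In this appendix, $O(\cdot)$ hides constants that depend only on $R$. We fix $\eta\in(0,1/100]$ small enough in terms of $(\varrho,R)$ and set $\delta=\min(\kappa,\eta/4)$. Constants $C$ may also depend on $\eta$. Since $\gamma(3+\delta)<1$, Lemma~\ref{lem:breg} applies. Note that $\gamma/2\le\Gamma\le3\gamma$.

For a vector $v$, put $v_\parallel=\ip{v,\xb}$ and $v_\perp=v-v_\parallel\xb$. To $x\in B(0,R)$ we attach
\[
r=\nm x,\qquad z=\nabla\psi(x),\qquad g=\frac\gamma{r^2+\beta},\qquad
\mu=1+g(1-3r^2)=1-3\gamma+g(1+3\beta).
\]
With $\Lambda=R^2+2$, we have
\begin{equation}\label{eq:ranges}
g\nm z=\gamma r,\qquad \frac\gamma\Lambda\le g\le2\gamma,\qquad \frac1{2\Lambda}\le\mu\le\frac53 .
\end{equation}
Let $Q=3\beta I+\Sigma$ and $E=\nabla F-\nabla\bar f$. A superscript $+$ denotes the next iterate. As $\nabla\bar f(x)=3z-Qx$, the iteration reads
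\begin{equation}\label{eq:dual}
z^+=(1-3\gamma)z+\gamma Qx-\gamma E(x)=\mu z+2gz_\parallel\xb-\gamma E(x).
\end{equation}
Evenness gives $E(0)=0$, so $\gamma\nm{E(x)}\le\delta g\nm z$. For $x,x'\in B(0,R)$ and $w=z'-z$,
\begin{equation}\label{eq:diff}
\big\lVert w^+-(1-3\gamma)w-\gamma Q(x'-x)\big\rVert\le\gamma\delta\nm{x'-x}\le2\gamma\delta\nm w .
\end{equation}

\subsection{The norm of the iterates}
\begin{lemma}\label{lem:radius}
Let $0<r_0\le R$ and $k_0=\lceil C\gamma^{-1}\log(2R/r_0)\rceil$, with $C$ large enough.
\begin{enumerate}
\item We have $\min(r_0,\frac12)\le r_k\le R$ for all $k$, and $r_k^2\ge\frac13-2\eta$ for $k\ge k_0$.
\item Let $\alpha\in\{\frac13,1\}$. If
\begin{equation}\label{eq:radial}
\big|\nm{z_{k+1}}-\nm{z_k}-3\gamma r_k(\alpha-r_k^2)\big|\le3\gamma\eta r_k\qquad\text{for }k<N,
\end{equation}
then $|r_k^2-\alpha|\le2\eta$ for $k_0\le k\le N$.
\end{enumerate}
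\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $\nm{z^+}\le(1-3\gamma)(r^3+\beta r)+\gamma(3+3\beta+\delta)r$. The right side increases with $r$ and is at most $R^3+\beta R$ at $r=R$. So $B(0,R)$ is invariant.

Suppose the lower bound in \eqref{eq:radial} holds, that is,
\[
\nm{z_{k+1}}\ge(1-3\gamma)r_k^3+\big(\beta+3\gamma(\alpha-\eta)\big)r_k .
\]
The right side increases with $r_k$ and exceeds $r_k^3+\beta r_k$ at $r_k^2=\alpha-2\eta$. Hence the inequality $r_k^2\ge\alpha-2\eta$ persists once it holds. While it fails, $\nm{z_{k+1}}\ge(1+3\eta\gamma/\Lambda)\nm{z_k}$. Since $\nm{z_0}\ge r_0/2$ and $\nm{z_k}\le R\Lambda$, it holds by time $k_0$.

In the same way, the upper bound in \eqref{eq:radial} makes $r_k^2\le\alpha+2\eta$ persistent. While that inequality fails, $\nm{z_k}\ge\frac14$ and $\nm{z_{k+1}}\le(1-3\eta\gamma/\Lambda)\nm{z_k}$. This proves (ii).

Finally, \eqref{eq:dual} always gives $\nm{z^+}\ge(\mu-\delta g)\nm z$, which implies the lower bound in \eqref{eq:radial} for $\alpha=\frac13$. The second paragraph of the proof then yields (i).
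\end{proof}

\subsection{Escape from the saddle region}
Define
\[
\cS=\{x\in B(0,R):|x_\parallel|\le\eta\nm x\},\qquad
\cS_N=\{x_0:\ x_0,\dots,x_N\in\cS\}.
\]
Call a vector $w$ \emph{vertical} if $\nm{w_\perp}\le|w_\parallel|$.

\begin{lemma}\label{lem:cone}
Let $x,x'\in\cS\setminus\{0\}$, and suppose $w=z'-z$ is vertical. Then $|w_\parallel|\le3\eta\nm z$, the vector $w^+$ is vertical, and
\begin{equation}\label{eq:growth}
\frac{|w^+_\parallel|}{\nm{z^+}}\ge\Big(1+\frac{2g}\mu-O(\gamma\eta)\Big)\frac{|w_\parallel|}{\nm z}.
\end{equation}
\end{lemma}
\begin{proof}
We have $|w_\parallel|\le\eta(\nm z+\nm{z'})\le\eta(2\nm z+\sqrt2|w_\parallel|)$. This gives the first claim and shows that $\nm w=O(\eta)$.

The derivative of $(\nabla\psi)^{-1}$ at $z$ is
\[
\nabla^2\psi(x)^{-1}=\frac1{r^2+\beta}\Big(I-\frac{2xx^\top}{3r^2+\beta}\Big).
\]
It is $O(1)$-Lipschitz in $z$ on the ball $\nabla\psi(B(0,R))$. Also $\nm{xx^\top-x_\perp x_\perp^\top}=O(\eta)$. With $J=I-2x_\perp x_\perp^\top/(3r^2+\beta)$, inequality \eqref{eq:diff} therefore gives
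\[
w^+=\big((1-3\gamma)I+gQJ\big)w+O(\gamma\eta)|w_\parallel| .
\]
The matrix on the right has the eigenvector $\xb$, with eigenvalue $\mu+2g$. On $\xb^\perp$ it equals $(1-3\gamma)I+g(1+3\beta)J$, which lies between $0$ and $\mu I$ because $0\preceq J\preceq I$. Thus
\[
|w^+_\parallel|\ge(\mu+2g-O(\gamma\eta))|w_\parallel|,\qquad
\nm{w^+_\perp}\le(\mu+O(\gamma\eta))|w_\parallel| .
\]
Since $g\ge\gamma/\Lambda$, the vector $w^+$ is vertical for small $\eta$. For $x\in\cS$, equation \eqref{eq:dual} also gives
\begin{equation}\label{eq:inS}
\big|\nm{z^+}-\mu\nm z\big|\le3\eta g\nm z .
\end{equation}
Dividing and using \eqref{eq:ranges} proves \eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{lem:escape}
If $x_0$ is uniform on the sphere of radius $r_0\in(0,R]$, then
\[
\PP(x_0\in\cS_N)\le\sqrt n\,\exp\big(-(1-\varrho)\Gamma(N-k_0)\big).
\]
\end{lemma}
\begin{proof}
We may assume $N\ge k_0$. Write $x_0=r_0(t\xb+\sqrt{1-t^2}\,u)$, where $u\perp\xb$ is a unit vector. The variable $t$ is independent of $u$. Its density is at most $\sqrt{n/(2\pi)}\,(1-t^2)^{(n-3)/2}$, hence at most $\sqrt n$ on $[-\frac12,\frac12]$.

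Fix $u$, and suppose that $t$ and $t'$ both give points of $\cS_N$. Since $|t|,|t'|\le\eta$, the initial difference $w_0$ is vertical, and $|(w_0)_\parallel|/\nm{z_0}=|t-t'|$. By induction, Lemma~\ref{lem:cone} applies at all times up to $N$.

For small $\eta$, the factor in \eqref{eq:growth} is always at least $1$. By \eqref{eq:inS}, condition \eqref{eq:radial} holds with $\alpha=\frac13$. So $|r_k^2-\frac13|\le2\eta$ for $k_0\le k\le N$, and at those times the factor is at least
\[
1+\frac{6\gamma}{1+3\beta}-O(\gamma\eta)\ge\exp\big((1-\varrho)\Gamma\big).
\]
It follows that
\[
|t-t'|\exp\big((1-\varrho)\Gamma(N-k_0)\big)\le\frac{|(w_N)_\parallel|}{\nm{z_N}}\le3\eta\le1 .
\]
This bounds the diameter of the set of possible $t$. Multiply by the density bound and integrate over $u$.
\end{proof}

\subsection{Convergence after the escape}
\begin{lemma}\label{lem:local}
Let $\cB=B(\xb,3\eta)$. The function $F$ is $1$-strongly convex on $\cB$ and has exactly one critical point $\xs$ there. This point satisfies the bound in Theorem~\ref{thm:det}(i). If $x_0\in B(0,R)\setminus\cS$, then \eqref{eq:K} holds for some $K\le C\gamma^{-1}\log(2R/r_0)$.
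\end{lemma}
\begin{proof}
\emph{Direction.} By symmetry, suppose $(x_0)_\parallel>\eta r_0$. Consider a point with $z_\parallel>0$ and $p:=\nm{z_\perp}/z_\parallel\le1/\eta$. Then $\nm z\le(1+p)z_\parallel$ and $\delta(1+p)\le\frac12$. By \eqref{eq:dual},
\[
z^+_\parallel\ge(\mu+\tfrac32g)z_\parallel,\qquad
\nm{z^+_\perp}\le\big((\mu+\tfrac12g)p+g\delta\big)z_\parallel .
\]
Therefore
\[
p^+-\delta\le\frac{\mu+g/2}{\mu+3g/2}\,(p-\delta),\qquad
0<\frac{\mu+g/2}{\mu+3g/2}\le1-\frac\gamma{3\Lambda}.
\]
The conditions $z_\parallel>0$ and $p\le1/\eta$ persist, and $p_k\le\eta$ for all $k\ge C/\gamma$.

\emph{Norm.} Rewrite \eqref{eq:dual} as $z^+=(\mu+2g)z-2gz_\perp-\gamma E(x)$. When $p\le\eta$, this gives \eqref{eq:radial} with $\alpha=1$. Apply Lemma~\ref{lem:radius}(ii) to the shifted sequence, whose first norm is at least $\min(r_0,\frac12)$. From some time $j\le C\gamma^{-1}\log(2R/r_0)$ on, we have $|r_k^2-1|\le2\eta$ and $p_k\le\eta$. Hence $x_k\in\cB$ for all $k\ge j$.

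\emph{Contraction.} For $x,x'\in\cB$ we have $x'-x=\nabla^2\psi(\xb)^{-1}w+O(\eta)\nm w$. The matrix $(1-3\gamma)I+\gamma Q\nabla^2\psi(\xb)^{-1}$ is symmetric, with eigenvalues
\[
0<1-\frac{6\gamma}{3+\beta}<1-\frac{2\gamma}{1+\beta}.
\]
By \eqref{eq:diff}, $\nm{w^+}\le(1-\nu)\nm w$ for small $\eta$. Applied to consecutive iterates, this shows that $x_k$ converges to a fixed point $\xs\in\cB$. It also shows that the fixed point in $\cB$ is unique. Fixed points are exactly critical points. Comparing $x_k$ with $\xs$ gives $\nm{x_k-\xs}\le O(\eta)(1-\nu)^{k-j}$, which is \eqref{eq:K} with $K=j$.

\emph{Error.} On $\cB$ we have $\nabla^2\bar f=2\Sigma+O(\eta)$, so (A1) yields
\[
\nabla F(x')-\nabla F(x)=2\Sigma(x'-x)+O(\eta)\nm{x'-x}\qquad(x,x'\in\cB).
\]
As $\Sigma\succeq I$, this proves strong convexity. Taking $x=\xs$ and $x'=\xb$, and multiplying by $\Sigma^{-1}$, we get $(2-O(\eta))\nm{\xs-\xb}\le\nm{\Sigma^{-1}\nabla F(\xb)}$.
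\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
We define $K$ using the point $\xs$ of Lemma~\ref{lem:local}. That lemma already gives (iv).

\emph{Claim (ii).} By (A3), $F$ is coercive. Lemma~\ref{lem:breg}(ii) shows that every trajectory is bounded and that $x_{k+1}-x_k\to0$. Hence $\nabla F(x_k)\to0$, and (A3) forces $\nm{x_k}<2$ eventually. By Lemma~\ref{lem:escape} and integration over the radius, $\cS_\infty=\bigcap_N\cS_N$ is null. So is $\bigcup_{j\ge0}\Psi^{-j}(\cS_\infty)$, by Lemma~\ref{lem:breg}(iii). Every trajectory starting outside this union visits $B(0,R)\setminus\cS$, and Lemma~\ref{lem:local} applies.

\emph{Claim (i).} By (ii) and descent, $F(x_0)\ge F(\xs)$ for almost all $x_0$, and thus for all $x_0$. Any minimizer $x$ other than $\pm\xs$ is a fixed point with $\nm x<2$. By Lemma~\ref{lem:local} it lies in $\cS$. Then \eqref{eq:inS} gives $\nm x^2\le\frac13+\eta$, so
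\[
\xb^\top\nabla^2\bar f(x)\xb=3\nm x^2+6x_\parallel^2-3\le-1 .
\]
By (A1), $\ip{\nabla F(x+t\xb),\xb}<0$ for small $t>0$. This contradicts minimality. The error bound is in Lemma~\ref{lem:local}.

\emph{Claim (iii).} By Lemmas~\ref{lem:radius}(i) and~\ref{lem:local}, $K$ exceeds the first exit time from $\cS$ by at most $Ck_0$. The first bound in \eqref{eq:tails} follows from Lemma~\ref{lem:escape}, because $\Gamma k_0\le C\log(2R/r_0)$.

For the second bound, take any two starting points on the sphere of radius $r_0$. By \eqref{eq:diff} and Lemma~\ref{lem:breg}(i),
\[
\nm{w_{k+1}}\le\Big(1-3\gamma+\frac{\gamma(3+3\beta+\delta)}{\beta+\min(r_k,r_k')^2}\Big)\nm{w_k}.
\]
The factor is always at most $1+8\gamma$. For $k\ge k_0$, Lemma~\ref{lem:radius}(i) bounds it by $\exp(\Gamma)+O(\gamma\eta)\le\exp((1+\varrho)\Gamma)$. Thus $\ip{x_k,\xb}$, as a function of $x_0/r_0$, has Lipschitz constant at most
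\[
L_k=(2R/r_0)^C\exp\big((1+\varrho)\Gamma k\big).
\]
This function is odd, so it has mean zero. The Poincar\'e inequality on the unit sphere gives $\EE\ip{x_k,\xb}^2\le L_k^2/(n-1)$. If $K\le k$, then $|\ip{x_k,\xb}|\ge1-\frac14-3\eta\ge\frac12$. Markov's inequality completes the proof.\qed

\section{Proofs for Gaussian Measurements}\label{app:gauss}

We use Gaussian concentration and the inequalities of Hoeffding and Bernstein in the forms of \cite{BLM}. The unit sphere of $\R^n$ has a $t$-net with at most $(1+2/t)^n$ points.

\subsection{Uniform bounds for the sensing vectors}
The next lemma splits a random vector into a peaked part and a spread part, a standard device that goes back at least to \cite{Bourgain}. Lower bounds of the type \eqref{eq:lower} are used in \cite{SQW,CHLW}.

\begin{lemma}\label{lem:design}
For $\zeta\in(0,1)$, let $M=10^5/\sqrt\zeta$. If $m\ge C(\zeta)n$, the following holds with probability at least $1-2\exp(-n)$. For every unit vector $v$ there is a decomposition
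\begin{equation}\label{eq:split}
Av=b+d,\qquad\nm b\le10\sqrt n,\qquad\nm d_6\le10m^{1/6}.
\end{equation}
In particular, $\nm A\le20\sqrt m$. Moreover, for all $x\in\R^n$ and $0<\tau\le\zeta m/(800n)$,
\begin{align}
\avg\min\big((a_i^\top x)^2,\tau\big)a_ia_i^\top&\preceq\Sigma(x)+\zeta(\nm x^2+1)I,\label{eq:upper}\\
\avg(a_i^\top x)^2\,\mathbf 1_{\{|a_i^\top x|\le2M\nm x\}}\,a_ia_i^\top&\succeq\Sigma(x)-\zeta\nm x^2I .\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
On $\R^m$ consider the norm
\[
N(h)=\min\big\{n^{-1/2}\nm b+m^{-1/6}\nm d_6:\ h=b+d\big\}.
\]
It is $n^{-1/2}$-Lipschitz, and $\EE N(Av)\le15^{1/6}\le2$ for a unit $v$. Gaussian concentration gives $\PP(N(Av)>5)\le\exp(-9n/2)$. A union bound over a $\frac12$-net shows that $\sup_vN(Av)\le10$ with probability at least $1-\exp(-n)$. This is \eqref{eq:split}.

Let $\chi(t)=t^2$ for $|t|\le M$, and $\chi(t)=M(2M-|t|)_+$ otherwise. This function is $2M$-Lipschitz and satisfies $0\le\chi(t)\le\min(t^2,M^2)$. For unit vectors $u,v$, put
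\[
S(u,v)=\avg\chi(a_i^\top u)\chi(a_i^\top v).
\]
Since $s^2t^2-\chi(s)\chi(t)\le s^2t^2(s^2+t^2)/M^2$, we have
\[
0\le v^\top\Sigma(u)v-\EE S(u,v)\le30/M^2 .
\]
When $\nm A\le20\sqrt m$, the function $S-\EE S$ is $42M^3$-Lipschitz in each argument. Apply Hoeffding's inequality with deviation $\zeta/8$ to all pairs from a net of mesh $\zeta/(1000M^3)$. For $m\ge C(\zeta)n$, we obtain $\sup|S-\EE S|\le\zeta/4$ outside a further event of probability $\exp(-n)$. This proves \eqref{eq:lower}.

For \eqref{eq:upper}, write $x=ru$ with $\nm u=1$, and decompose $Au=b+d$ and $Av=b'+d'$. We claim that
\[
\min\big(r^2(a_i^\top u)^2,\tau\big)(a_i^\top v)^2
\le r^2\chi(a_i^\top u)\chi(a_i^\top v)+4\tau(b_i^2+b_i'^2)+\frac{64r^2}{M^2}(d_i^6+d_i'^6).
\]
If $|a_i^\top u|$ and $|a_i^\top v|$ are at most $M$, the first term suffices. If $\max(|b_i|,|b_i'|)\ge D:=\max(|d_i|,|d_i'|)$, the second term suffices. In the remaining case, both inner products are at most $2D$ in modulus and $2D>M$, so the left side is at most $r^2(2D)^6/M^2$. This proves the claim.

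Averaging over $i$ gives the upper bound
\[
r^2S(u,v)+\frac{800\tau n}m+\frac{128\cdot10^6\,r^2}{M^2}\le v^\top\Sigma(x)v+\zeta(r^2+1).\qedhere
\]
\end{proof}

\subsection{The effect of the noise}
From now on, $\nm\xb=1$, $s_i=a_i^\top\xb$, and $\zeta,c_0,c_1$ are as in the proof of Theorem~\ref{thm:main}. Thus
\[
\frac\zeta{3200}\le\frac{\tau n}m\le\frac\zeta{800},\qquad\frac{\nm e}{\sqrt m}\le\frac\zeta{400}.
\]
We take $m\ge C(1+\sigma^2)n$ with $C$ large, so that in particular $\tau\ge4M^2R^2$. Define
\[
\omega_i=T(s_i^2+\xi_i)-T(s_i^2),\qquad\omega_i'=T(y_i)-T(s_i^2+\xi_i).
\]
Then $|\omega_i|\le\min(|\xi_i|,2\tau)$ and $|\omega_i'|\le\min(|e_i|,2\tau)$. We have $Y=Y_0+W+W'$, where
\[
Y_0=\avg T(s_i^2)a_ia_i^\top,\qquad W=\avg\omega_ia_ia_i^\top,\qquad W'=\avg\omega_i'a_ia_i^\top .
\]

\begin{lemma}\label{lem:Y}
There is an event $\cE$ of probability at least $1-4\exp(-n)$, not depending on $e$, on which the conclusions of Lemma~\ref{lem:design} hold, $\nm{Y_0-\Sigma}\le2\zeta$, and $\nm{Y-\Sigma}\le4\zeta$.
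\end{lemma}
\begin{proof}
The bound on $Y_0$ follows from \eqref{eq:upper} and \eqref{eq:lower}. For a unit $v$, \eqref{eq:split} and the Cauchy--Schwarz inequality give
\[
|v^\top W'v|\le\avg|\omega_i'|(2b_i^2+2d_i^2)\le\frac{400\tau n}m+\frac{200\nm e}{\sqrt m}\le\zeta .
\]
If $\xi=0$, then $W=0$ and we are done.

In general, we first bound $\EE W$. If $s_i^2\le\tau/2$, then
\[
|\omega_i-\xi_i|\le|\xi_i|\mathbf 1_{\{|\xi_i|>\tau/2\}}\le2\xi_i^2/\tau,
\]
so $|\EE[\omega_i\mid a_i]|\le2\sigma^2/\tau$. Otherwise $|\EE[\omega_i\mid a_i]|\le\sigma\le2\sigma s_i^2/\tau$. Hence
\begin{equation}\label{eq:bias}
\nm{\EE W}\le(2\sigma^2+6\sigma)/\tau .
\end{equation}
For a fixed unit $v$, the variables $X_i=\omega_i(a_i^\top v)^2$ are independent, and for integers $q\ge2$,
\[
\EE|X_i|^q\le\sigma^2(2\tau)^{q-2}2^qq!=\frac{q!}2\,8\sigma^2(4\tau)^{q-2}.
\]
Bernstein's inequality \cite[Theorem~2.10]{BLM} gives
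\[
\PP\Big(|v^\top(W-\EE W)v|>4\sigma\sqrt{t/m}+4\tau t/m\Big)\le2\exp(-t).
\]
Take $t=4n$ and a union bound over a $\frac14$-net. With probability at least $1-2\exp(-n)$,
\[
\nm{W-\EE W}\le16\sigma\sqrt{n/m}+32\tau n/m .
\]
Together with \eqref{eq:bias}, this gives $\nm W\le\zeta$ when $C$ is large.
\end{proof}

\begin{lemma}\label{lem:grad}
There is $Z\ge0$, determined by $(A,\xi)$, such that $\EE Z^2\le\sigma^2n$ and, on $\cE$,
\[
\nm{\Sigma^{-1}\nabla f_\tau(\xb)}\le(1+9\zeta)\frac{Z+\nm e}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
We have $\nabla f_\tau(\xb)=-(W+W')\xb$. Let $Z_1=\nm{\Sigma^{-1}W\xb}$. Since $\EE[s_i^2\nm{\Sigma^{-1}a_i}^2]=n-\frac23$, independence gives
\[
\EE Z_1^2\le\sigma^2n/m+\nm{\EE W}^2 .
\]
For $W'$, we claim that
\begin{equation}\label{eq:pointwise}
|\omega_i's_i|\le|e_i|\min(|s_i|,4\sqrt\tau)+|\xi_i||s_i|^3/\tau .
\end{equation}
This is clear if $s_i^2\le16\tau$ or $\omega_i'=0$. Otherwise, one of $s_i^2+\xi_i$ and $y_i$ is below $\tau$, so $\max(|e_i|,|\xi_i|)\ge s_i^2/4$. If $|e_i|\ge s_i^2/4$, then $2\tau|s_i|\le2\sqrt\tau|e_i|$. If $|\xi_i|\ge s_i^2/4$, then $2\tau|s_i|\le|\xi_i||s_i|^3/\tau$. As $|\omega_i'|\le2\tau$, the claim follows.

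Applying \eqref{eq:upper} at $\xb/4$ and multiplying by $16$ gives
\[
\avg\min(s_i^2,16\tau)a_ia_i^\top\preceq\Sigma+17\zeta I .
\]
For a unit $v$, the vector $u=\Sigma^{-1}v$ satisfies $\nm u\le1$ and $u^\top\Sigma u\le1$. By \eqref{eq:pointwise}, Cauchy--Schwarz and $\nm A\le20\sqrt m$,
\[
|u^\top W'\xb|\le\sqrt{1+17\zeta}\,\frac{\nm e}{\sqrt m}+Z_2,\qquad
Z_2:=\frac{20}\tau\Big(\avg\xi_i^2s_i^6\Big)^{1/2}.
\]
Here $(\EE Z_2^2)^{1/2}\le78\sigma/\tau$. Using \eqref{eq:bias} and $m\ge C(1+\sigma^2)n$, we find
\[
\big(\EE(Z_1+Z_2)^2\big)^{1/2}\le\sigma\sqrt{\frac nm}+\frac{\sigma(2\sigma+84)}\tau\le(1+\zeta)\sigma\sqrt{\frac nm}.
\]
Set $Z=\sqrt m\,(Z_1+Z_2)/(1+\zeta)$.
\end{proof}

\subsection{Relative smoothness and admissibility}
\begin{lemma}\label{lem:adm}
On $\cE$, the function $f_\tau$ is $(\delta,R)$-admissible.
\end{lemma}
\begin{proof}
The function $\phi'$ is Lipschitz. Its derivative equals, almost everywhere, the function $\varphi$ given by $\varphi(u)=3u^2$ for $u^2\le\tau$ and $\varphi(u)=\tau$ otherwise. Put
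\[
H(x)=\avg\varphi(a_i^\top x)a_ia_i^\top-Y .
\]
Integrating each summand along a segment gives, for all $x,x'$,
\[
\nabla f_\tau(x')-\nabla f_\tau(x)=\int_0^1H\big(x+t(x'-x)\big)(x'-x)\,dt .
\]
We have $3u^2\mathbf 1_{\{u^2\le\tau\}}\le\varphi(u)\le3\min(u^2,\tau)$ and $\nabla^2\bar f(x)=3\Sigma(x)-\Sigma$. So Lemmas~\ref{lem:design} and~\ref{lem:Y} yield
\[
\nm{H(x)-\nabla^2\bar f(x)}\le3\zeta(R^2+1)+4\zeta\le\delta\qquad(\nm x\le R).
\]
This proves (A1). Since $Y\succeq0$, for every $x\in\R^n$ we have
\[
H(x)\preceq3\Sigma(x)+3\zeta(\nm x^2+1)I\preceq(3+6\zeta)\nabla^2\psi(x),
\]
which proves (A2). Finally, for a unit $u$,
\[
r^{-2}\ip{\nabla f_\tau(ru),ru}=\avg\min\big(r^2(a_i^\top u)^2,\tau\big)(a_i^\top u)^2-u^\top Yu
\]
is nondecreasing in $r$. By (A1) it is at least $9-\delta$ at $r=2$. This proves (A3).
\end{proof}

\section{The Objective without Clipping}\label{app:unclipped}

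\subsection{Proof of Theorem~\ref{thm:main}(v)}\label{sec:loo}
We use a leave-one-out argument in the spirit of \cite{MWCC}, applied only at the minimizer. Let $x^{(i)}$ be a measurably chosen minimizer over $\cB$ of $f_\tau$ with the terms of index $i$ removed. Since $e$ is deterministic, $x^{(i)}$ is independent of $a_i$. Also $\nm{x^{(i)}}\le2$. Hence, on an event $\cE'$ of probability at least $1-5/m^2$, for all $i$,
\[
s_i^2\le6\log m,\qquad(a_i^\top x^{(i)})^2\le24\log m,\qquad\nm{a_i}^2\le2n+12\log m .
\]
On $\cE$, strong convexity on $\cB$ and the optimality condition for $x^{(i)}$ give
\[
\nm{x^{(i)}-\xs}^2\le\ip{\nabla f_\tau(x^{(i)}),x^{(i)}-\xs}
\le\frac{2\tau}m|a_i^\top x^{(i)}|\,\nm{a_i}\,\nm{x^{(i)}-\xs}.
\]
As $\tau\le m/n$, we obtain on $\cE\cap\cE'$
\[
(a_i^\top\xs)^2\le(a_i^\top x^{(i)})^2\Big(1+\frac{2\nm{a_i}^2}n\Big)^2\le C'\Big(\log m+\frac{\log^3m}{n^2}\Big),
\]
with $C'$ absolute. For $m\ge Cn\log n$, the right side is at most $\tau$, and also $s_i^2\le\tau/2$.

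If $\nm\epsilon_\infty\le\tau/2$, it follows that $T(y_i)=y_i$ for all $i$. Now $\phi(u)\le u^4/4$, with equality for $u^2\le\tau$. Therefore $f-\nm y^2/(4m)\ge f_\tau$ everywhere, with equality at $\pm\xs$. So $\Argmin f=\{\pm\xs\}$.\qed

\subsection{Divergence for large steps}
\begin{proof}[Proof of Proposition~\ref{prop:unclipped}(i)]
Let $A'$ be $A$ without its first row, and put $\Theta=\gamma n^2/m\ge10^6$. The hypotheses imply $(3m)^{1/4}\le0.05\sqrt n$. The Chevet--Gordon inequality \cite{Gordon} gives $\EE\sup_{\nm v=1}\nm{Av}_4\le\sqrt n+(3m)^{1/4}$. The vectors $A\xb$ and $A'a_1/\nm{a_1}$ are standard Gaussian. By Gaussian concentration, with probability at least $1-C\exp(-cn)$,
\[
\sup_{\nm v=1}\nm{Av}_4\le1.1\sqrt n,\quad
\nm{A\xb}_4\le0.1\sqrt n,\quad
\frac{\nm{A'a_1}_4}{\nm{a_1}}\le0.1\sqrt n,\quad
\nm{a_1}\ge0.99\sqrt n .
\]
Consider the open set $\mathcal U=\{x:\nm x>1,\ \dist(x,\R a_1)<0.1\nm x\}$. For $x\in\mathcal U$ and $r=\nm x$, we have $\nm{A'x}_4\le0.21\sqrt n\,r$. Write the next dual iterate as
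\[
z^+=-\frac\gamma m(a_1^\top x)^3a_1+h .
\]
The first term has norm at least $0.99^{11/2}\Theta r^3\ge0.94\,\Theta r^3$. The vector $h$ collects $\nabla\psi(x)$, the other cubic terms, and the terms containing $y$. By H\"older's inequality,
\[
\nm h\le2r^3+(0.21)^3(1.1)\Theta r^3+(0.1)^2(1.1)^2\Theta r\le0.03\,\Theta r^3 .
\]
Thus $\nm{z^+}\ge0.9\,\Theta r^3$ and $\dist(z^+,\R a_1)<0.1\nm{z^+}$. Since $z^+=(\nm{x^+}^2+1)x^+$, we conclude that $\nm{x^+}\ge2r$ and $x^+\in\mathcal U$. Every trajectory starting in $\mathcal U$ therefore diverges.
\end{proof}

\subsection{Critical points and convergence for small steps}
\begin{proof}[Proof of Proposition~\ref{prop:unclipped}(ii)]
We first show that $\pm\xs$ are the only critical points of $f$ with positive semidefinite Hessian. Without noise, this is known from \cite{CHLW,McRae}.

On the event in question, $T(y_i)=y_i$ and $T(s_i^2)=s_i^2$. With $V(x)=m^{-1}\sum_i(a_i^\top x)^2a_ia_i^\top$, we have
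\[
\nabla f(x)=(V(x)-Y)x,\qquad\nabla^2f(x)=3V(x)-Y .
\]
Let $x$ be a critical point with $\nabla^2f(x)\succeq0$. Since $\ip{\nabla f(x),x}\ge\ip{\nabla f_\tau(x),x}$, (A3) gives $r=\nm x<2$. By \eqref{eq:lower}, the matrix $P=V(x)-\Sigma(x)+\zeta r^2I$ is positive semidefinite. The identity $\xb^\top V(x)\xb=x^\top Y_0x$ shows that $\xb^\top P\xb=O(\zeta)$.

Criticality reads $3r^2x-\Sigma x+Px=O(\zeta)$. Its inner product with $x$ gives $x^\top Px=O(1)$ and
\begin{equation}\label{eq:c1}
2x_\parallel^2\ge3r^4-r^2-O(\zeta).
\end{equation}
By Cauchy--Schwarz, $\xb^\top Px=O(\sqrt\zeta)$. So the inner product with $\xb$ gives
\begin{equation}\label{eq:c2}
(r^2-1)x_\parallel=O(\sqrt\zeta).
\end{equation}
The condition $\xb^\top\nabla^2f(x)\xb\ge0$ gives $r^2+2x_\parallel^2\ge1-O(\zeta)$. If $x_\parallel^2\le1/20$, then $r^2\ge0.89$, contradicting \eqref{eq:c1}. Hence \eqref{eq:c2} gives $r^2=1+O(\sqrt\zeta)$, and \eqref{eq:c1} gives $x_\parallel^2\ge1-O(\sqrt\zeta)$. For small $\zeta$, it follows that $x\in\pm\cB$. On these balls $\nabla^2f\succeq\nabla^2\bar f-O(\zeta)I\succ0$, so $x=\pm\xs$.

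By \eqref{eq:split}, $\nm{Av}_4\le10(\sqrt n+m^{1/4})$ for unit $v$. Consequently $L\psi\pm f$ are convex for $L=C(1+n^2/m)$, with $C$ absolute. Choose $c$ so that $\gamma L<1$. Since $f$ is coercive, all trajectories are bounded.

We conclude with two published results. First, for a polynomial objective and this entropy, every bounded mirror descent sequence with $\gamma L<1$ converges to a critical point \cite[Section~4]{BSTV}. Second, for a $C^1$ map with everywhere invertible derivative, only a null set of points converges to fixed points at which the derivative has an eigenvalue of modulus greater than one \cite{Lee}. The map $\Psi$ has invertible derivative because $\nabla^2\psi-\gamma\nabla^2f\succ0$. At any critical point other than $\pm\xs$, the Hessian of $f$ has a negative eigenvalue, so $D\Psi=I-\gamma(\nabla^2\psi)^{-1}\nabla^2f$ has an eigenvalue greater than one. The claim follows.
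\end{proof}

\end{document}
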